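# An Endpoint Residual Estimate and Sharp Logarithmic Error Tolerances for the Viscosity Forward-Backward Method in Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algorithm $x_{n+1}=\alpha_nf(x_n)+\gamma_nx_n+\delta_nT_{r_n}x_n+e_n$ in a real Hilbert space, where $f$ is a contraction, $T_r$ is the forward-backward map, and $\|e_n\|\le\eta_n\|x_n-T_{r_n}x_n\|$. Under the usual conditions on the parameters, it is known to converge strongly if $\sum\eta_n^2<\infty$. We prove that for solvable convex minimization problems it suffices that $\eta_n\to0$ and $\sum(\eta_n^*)^2/n<\infty$, where $(\eta_n^*)$ is the nonincreasing rearrangement. For nonincreasing tolerances in infinite dimension, this is also necessary for convergence on all such problems with all admissible parameters. Thus $\eta_n=(\log(n+1))^{-q}$ gives that guarantee exactly when $q>1/2$. The main tool is a dimension-free estimate from $\ell^1$ perturbations to residuals in the Lorentz space $\ell^{1,2}$. If $1/\alpha_{n+1}-1/\alpha_n$ is bounded above, we show that $\eta_n\to0$ alone suffices.

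## 1. Introduction

Let $H$ be a real Hilbert space. We consider the inclusion

$$0\in Ax+Bx,\tag{1}$$

where $A:H\to H$ is $\beta$-cocoercive, $B$ is maximal monotone, and the solution set $S$ is nonempty. The solutions are the fixed points of the forward-backward map $T_r=(I+rB)^{-1}(I-rA)$, $r>0$. The most important instance is the minimization of a sum $h+g$ of convex functions, with $A=\nabla h$ and $B=\partial g$.

Combining $T_r$ with the viscosity method of Moudafi [1] gives the algorithm

$$x_{n+1}=\alpha_nf(x_n)+\gamma_nx_n+\delta_nT_{r_n}x_n+e_n,\qquad n\ge1,\tag{2}$$

where $f$ is a contraction, $\alpha_n+\gamma_n+\delta_n=1$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. We measure the errors relative to the residual:

$$\|e_n\|\le\eta_n\|x_n-T_{r_n}x_n\|.\tag{3}$$

Relative criteria for the proximal point algorithm go back to Rockafellar [2], whose tolerances are summable. Han and He [3] weakened this to square summability, and Tian and Wang [4] treated the contraction proximal point algorithm. Boikanyo [5, Theorems 10 and 15] proved that (2) converges strongly to the fixed point of $P_Sf$ if

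$$\sum\eta_n^2<\infty\qquad\text{or}\qquad\eta_n^2/\alpha_n\to0.\tag{4}$$

Those theorems assume that $r_n\le\beta$, $\limsup\delta_n<3/2$, both sequences stay away from zero, and $f$ has Lipschitz constant below $1/2$.

Nonvanishing tolerances are allowed if one adds a correction step [6], assumes the Kurdyka–Łojasiewicz property and bounded iterates in finite dimension [7], or asks for stationarity rather than convergence of the iterates [8]. The recent uncorrected proximal schemes of [9] use summable tolerances. For the iterates of (2), we know of no criterion of essentially larger order than (4), even in the minimization case.

This leads us to ask how accurate the steps of (2) really have to be when (1) is a minimization problem. We show that square summability can be replaced by

$$\eta_n\to0,\qquad\sum_{j=1}^\infty\frac{(\eta_j^*)^2}{j}<\infty,\tag{5}$$

where $\eta_j^*$ is the $j$th largest term of $(\eta_n)$ (Theorem 7). No monotonicity or regularity of the parameters is needed. For nonincreasing tolerances in infinite dimension, (5) cannot be weakened (Theorem 9). If $1/\alpha_{n+1}-1/\alpha_n$ is bounded above, every null sequence of tolerances is allowed (Theorem 11). Both convergence theorems fail for general monotone operators (Remark 12).

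The main difficulty is that an irregular sequence $(\alpha_n)$ acts as a forcing term of which only the sums are controlled. For $u'+\partial F(u)\ni w$, the classical estimate of Brezis [10, Chapter III] bounds $\int t\|u'\|^2dt$, but it involves $\int t\|w\|^2dt$ as well as $\int\|w\|dt$. Theorem 5 shows that, for forward-backward iterations, the weighted term can be dropped once the residuals are arranged in decreasing order.

## 2. Preliminary Results

We use the following hypotheses.

- **(H1)** $A=\nabla h$ and $B=\partial g$, where $h:H\to\mathbb R$ is convex with $(1/\beta)$-Lipschitz gradient and $g$ is proper, convex and lower semicontinuous. The set $S$ of minimizers of $F=h+g$ is nonempty.
- **(H2)** $r_n>0$, $\liminf r_n>0$, $\liminf\delta_n>0$ and $\limsup\,(\delta_n+r_n/(2\beta))<2$.
- **(H3)** $f:H\to H$ is $\kappa$-Lipschitz with $\kappa<1$. Moreover, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

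Condition (H2) is the usual averagedness range [11], and it includes the range of [5]. Hypothesis (H1) is in force throughout this section. Standard facts of convex analysis are taken from [12]. In particular, $A$ is $\beta$-cocoercive by the Baillon–Haddad theorem, and $\partial F=A+B$.

Replacing $h,g,r$ by $\beta h,\beta g,r/\beta$ does not change $T_r$, so we take $\beta=1$ in this section and in all proofs. Fix $\nu\in(0,1)$, and let $\mathcal R$ be the family of maps

$$R=I-\delta(I-T_r),\qquad r\ge\nu,\quad\delta\ge\nu,\quad\delta+r/2\le2-\nu.\tag{6}$$

Put $\mu=8/\nu$ and define the normalized Moreau envelope

$$E(x)=\min_{u\in H}\Big\{F(u)+\frac{\|x-u\|^2}{2\mu}\Big\}-\min F,\qquad G=\nabla E.\tag{7}$$

The function $E$ is convex, nonnegative, and zero on $S$. The minimum in (7) is attained at $u=x-\mu Gx$, and $Gx\in\partial F(u)$. The map $G$ is nonexpansive and maximal monotone, with zero set $S$. Hence $x^j\rightharpoonup x$ and $Gx^j\to0$ imply $x\in S$.

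We first show that $E$ decreases under every map in $\mathcal R$. The use of the Moreau envelope as a Lyapunov function follows Davis and Drusvyatskiy [13].

**Lemma 1.** *There is $a\in(0,1]$, depending only on $\nu$, such that for all $R\in\mathcal R$, $x,y\in H$ and $z\in S$, with $D=I-R$,*

$$\|Rx-Ry\|^2\le\|x-y\|^2-a\|Dx-Dy\|^2,\tag{8}$$

$$E(Rx)\le E(x)-a\|Dx\|^2,\qquad a\|Gx\|\le\|Dx\|,\tag{9}$$

$$\|Rx-z\|^2\le\|x-z\|^2-a\|Dx\|^2-aE(x).\tag{10}$$

*If $\langle Gy,x-y\rangle\ge0$, then also*

$$\|Rx-y\|^2\le\|x-y\|^2-a\langle Gy,x-y\rangle+a^{-1}\|Dy\|^2.\tag{11}$$

*Proof.* Each assertion remains true when $a$ decreases, so we may treat them separately. Note that $r<4$ and $\delta<2$. Put $d=x-T_rx$ and $d'=y-T_ry$. Then $d/r-Ax\in B(x-d)$, and similarly for $y$. Monotonicity and cocoercivity give

$$\frac1r\langle d-d',x-y-(d-d')\rangle\ge\|Ax-Ay\|^2-\langle Ax-Ay,d-d'\rangle\ge-\frac14\|d-d'\|^2.$$

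Hence $\|Rx-Ry\|^2\le\|x-y\|^2-\delta(2-r/2-\delta)\|d-d'\|^2$. This gives (8) with $a=\nu/2$.

Now let $v\in\partial F(u)$. The same argument, applied to $v-Au\in Bu$, gives $\langle d/r-v,x-d-u\rangle\ge-\|d\|^2/4$. Therefore

$$\|Rx-u\|^2\le\|x-u\|^2-\delta\nu\|d\|^2-2\delta r\langle v,x-u\rangle+2\delta r\langle v,d\rangle.$$

Since $2r\langle v,d\rangle\le\frac\nu2\|d\|^2+r\mu\|v\|^2$, we obtain

$$\|Rx-u\|^2\le\|x-u\|^2-\frac\nu4\|Dx\|^2-2\delta r\langle v,x-u\rangle+\delta r\mu\|v\|^2.\tag{12}$$

Taking $u=x-\mu Gx$ and $v=Gx$ yields

$$\frac\nu4\|Dx\|^2+\delta r\mu\|Gx\|^2\le\|x-u\|^2-\|Rx-u\|^2.$$

By (7), the right side is at most $2\mu(E(x)-E(Rx))$. It is also at most $2\langle Dx,x-u\rangle\le2\mu\|Dx\|\|Gx\|$. As $\delta r\ge\nu^2$, both parts of (9) follow.

Next take $u=y-\mu Gy$ and $v=Gy$ in (12). Then

$$\begin{aligned}\|Rx-y\|^2-\|x-y\|^2&=\|Rx-u\|^2-\|x-u\|^2+2\mu\langle Dx,Gy\rangle\\&\le-2\delta r\langle Gy,x-y\rangle+\frac{4\mu^2}{\nu}\|Gy\|^2.\end{aligned}$$

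Together with (9), this proves (11).

Finally, convexity and the descent lemma give $F(T_rx)-F(z)\le\langle d/r,T_rx-z\rangle+\|d\|^2/2$. Testing (7) at $T_rx$, we get

$$E(x)\le\langle d,x-z\rangle/r+\|d\|^2.$$

Put $\Delta=\|x-z\|^2-\|Rx-z\|^2$. We have $\|Dx\|^2\le2\Delta/\nu$ by the proof of (8), and $2\delta\langle d,x-z\rangle=\Delta+\|Dx\|^2$. Thus $E(x)+\|Dx\|^2$ is at most $\Delta$ times a constant depending only on $\nu$, which is (10). $\square$

The function $E$ need not be Lipschitz, so it is poorly suited to perturbations measured in $\ell^1$. We use it to build Lyapunov functions that are Lipschitz.

**Definition 2.** Let $L\ge0$. Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\psi(\theta t)\ge\theta^2\psi(t)$ for $0\le\theta\le1$. The pair $(L,\psi)$ is *attainable* if there is a convex, $L$-Lipschitz function $\Phi:H\to[0,\infty)$ that vanishes on $S$ and satisfies

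$$\Phi(x)-\Phi(Rx)\ge\psi(\|x-Rx\|)\qquad(x\in H,\ R\in\mathcal R).\tag{13}$$

The pair $(0,0)$ is attainable. The next lemma adds a decrease at a chosen scale $\lambda$, using the Pasch–Hausdorff envelope [12, Chapter 12]. Its essential feature is that the Lipschitz constants add in squares.

**Lemma 3.** *Let $(L,\psi)$ be attainable and let $b,\lambda>0$. Put*

$$\chi(t)=\psi(t)+\frac{ab}{\lambda}t^2,\qquad M=\frac{a^3b\lambda}{8},\qquad\tilde\psi=\frac{\chi M}{\chi+M},\qquad\tilde L=\sqrt{L^2+b^2}.\tag{14}$$

*Then $(\tilde L,\tilde\psi)$ is attainable.*

*Proof.* The function $\tilde\psi$ is nondecreasing, satisfies $\tilde\psi(\theta t)\ge\theta^2\tilde\psi(t)$, and is at most $\min\{\chi,M\}$. With $\Phi$ as in Definition 2, set

$$\Psi=\Phi+\frac b\lambda E,\qquad\tilde\Phi(x)=\min_{y\in H}\{\Psi(y)+\tilde L\|x-y\|\}.$$

The minimum exists because its objective is convex, continuous and coercive. The function $\tilde\Phi$ is convex and $\tilde L$-Lipschitz. It vanishes on $S$, since $0\le\tilde\Phi\le\Psi$.

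Fix $x$ and $R$, and let $y$ be a minimizer. Write

$$t=\|Dx\|,\qquad s=\|Dy\|,\qquad\rho=\|x-y\|,\qquad\Gamma=\tilde\Phi(x)-\tilde\Phi(Rx).$$

We must show that $\Gamma\ge\tilde\psi(t)$. Testing $\tilde\Phi(Rx)$ at $Ry$, and using (9) and (13), gives

$$\Gamma\ge\chi(s)+\tilde L(\rho-\|Rx-Ry\|).$$

Since $R$ is nonexpansive, this settles the case $s\ge t$.

Suppose $s<t$. Then $\rho>0$, and we put $Q=\tilde Lt^2/(2\rho)$. For every real $c$ we have $\rho-c\ge(\rho^2-c^2)/(2\rho)$. Hence (8) gives

$$\Gamma\ge\chi(t)(s/t)^2+aQ(1-s/t)^2.\tag{15}$$

The optimality condition for $y$ reads

$$\tilde L\,\frac{x-y}{\rho}=p+q,\qquad p\in\partial\Phi(y),\quad q=\frac b\lambda Gy.$$

Since $\|p\|\le L$,

$$2\langle p+q,q\rangle=\|p+q\|^2-\|p\|^2+\|q\|^2\ge b^2.$$

Thus $\langle Gy,x-y\rangle\ge b\lambda\rho/(2\tilde L)$. Testing $\tilde\Phi(Rx)$ at $y$ itself and using (11), we obtain

$$\Gamma\ge\tilde L(\rho-\|Rx-y\|)\ge\frac{ab\lambda}{4}-\frac{\tilde Ls^2}{2a\rho}\ge\frac{ab\lambda}{4}-\frac Qa.\tag{16}$$

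If $aQ\le M$, then (16) gives $\Gamma\ge ab\lambda/8\ge M\ge\tilde\psi(t)$. Otherwise (15) gives

$$\Gamma\ge\min_{\theta\in\mathbb R}\{\chi(t)\theta^2+M(1-\theta)^2\}=\tilde\psi(t).\qquad\square$$

For later use, we write (2) as

$$x_{n+1}=R_nx_n+w_n,\qquad R_n=I-\delta_n(I-T_{r_n}),\qquad w_n=\alpha_n(f(x_n)-x_n)+e_n.\tag{17}$$

Under (H2), we choose $\nu$ so that $R_n\in\mathcal R$ for all large $n$.

**Lemma 4.** *Assume (H1)–(H3), and let $(x_n)$ satisfy (2) and (3) with $\eta_n\to0$. Let $z$ be the fixed point of $P_Sf$, and put*

$$\sigma=1-\kappa,\qquad s_n=\|x_n-z\|^2,\qquad E_n=E(x_n),\qquad t_n=\|x_n-R_nx_n\|.$$

*There are $C>0$ and a nonnegative null sequence $(\varepsilon_n)$ such that, for all large $n$,*

$$s_{n+1}\le(1-\sigma\alpha_n)s_n-aE_n+\varepsilon_n\alpha_n+2\|e_n\|\sqrt{s_n},\tag{18}$$

$$E_{n+1}\le E_n-\frac a4t_n^2+C\alpha_n^2(1+s_n).\tag{19}$$

*Proof.* We claim that for each $\theta>0$ there is $C_\theta$ such that

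$$2\langle f(z)-z,x-z\rangle\le\theta+\frac\sigma2\|x-z\|^2+C_\theta\|Gx\|^2\qquad(x\in H).\tag{20}$$

Otherwise, choose $x^j$ violating (20) with $C_\theta=j$. Then $(x^j)$ is bounded and $Gx^j\to0$. A weak cluster point $\bar x$ lies in $S$ and satisfies $2\langle f(z)-z,\bar x-z\rangle\ge\theta$. This contradicts $z=P_Sf(z)$.

Below, $C$ denotes constants independent of $n$ and $\theta$. We have

$$\|f(x_n)-x_n\|\le2\sqrt{s_n}+\|f(z)-z\|,\qquad\|e_n\|\le\eta_nt_n/\nu.\tag{21}$$

Hence $\|w_n\|^2\le C\alpha_n^2(1+s_n)+C\eta_n^2t_n^2$. Expanding (17), and using (10) and Young's inequality, gives

$$s_{n+1}\le s_n-aE_n-\frac a2t_n^2+2\langle w_n,x_n-z\rangle+C\|w_n\|^2.$$

By (9), (20) and the Lipschitz property of $f$,

$$2\langle w_n,x_n-z\rangle\le\alpha_n\Big(\theta-\frac{3\sigma}2s_n+\frac{C_\theta}{a^2}t_n^2\Big)+2\|e_n\|\sqrt{s_n}.$$

Since $\alpha_n,\eta_n\to0$, inequality (18) eventually holds with $2\theta$ in place of $\varepsilon_n$. As $\theta$ is arbitrary, (18) follows.

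Next, $\|GR_nx_n\|\le(1+1/a)t_n$. The descent lemma for $E$ and (9) give

$$E_{n+1}\le E_n-at_n^2+(1+1/a)t_n\|w_n\|+\tfrac12\|w_n\|^2\le E_n-\frac a2t_n^2+C\|w_n\|^2.$$

The bound on $\|w_n\|^2$ now yields (19). $\square$

## 3. Main Results

We begin with the residual estimate. It holds for arbitrary perturbations, and its constant depends neither on the dimension nor on the number of steps.

**Theorem 5.** *For each $\nu\in(0,1)$ there is $K=K(\nu)$ with the following property. Assume (H1). For $m\le k\le n$, let $w_k\in H$ and*

$$x_{k+1}=x_k+\delta_k(T_{r_k}x_k-x_k)+w_k,$$

*where $r_k\ge\nu\beta$, $\delta_k\ge\nu$ and $\delta_k+r_k/(2\beta)\le2-\nu$. Let $d_1^*\ge d_2^*\ge\cdots$ be the numbers $\|x_k-T_{r_k}x_k\|$, $m\le k\le n$, in nonincreasing order. Then*

$$\Big(\sum_jj\,(d_j^*)^2\Big)^{1/2}\le K\Big(\operatorname{dist}(x_m,S)+\sum_{k=m}^n\|w_k\|\Big).\tag{22}$$

*Proof.* Let $W$ be the bracket on the right of (22), and put $t_k=\delta_k\|x_k-T_{r_k}x_k\|$. If $(L,\psi)$ is attainable, its function $\Phi$ satisfies

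$$\Phi(x_{k+1})\le\Phi(x_k)-\psi(t_k)+L\|w_k\|,\qquad\Phi(x_m)\le L\operatorname{dist}(x_m,S).$$

Since $\Phi\ge0$, summation gives

$$\sum_{k=m}^n\psi(t_k)\le LW.\tag{23}$$

We now choose the pair to suit the given trajectory. We may assume that some $t_k$ is nonzero. Take integers $i_0\le i_1$ such that all nonzero $t_k$ lie in $[2^{i_0},2^{i_1+1})$. For $i_0\le i\le i_1$, define

$$N_i=\#\{k:t_k\ge2^i\},\qquad\ell_i=2^iN_i,\qquad b_i=\sum_{j=i_0}^i2^{-(i-j)/2}\ell_j.$$

Then $b_i>0$, $b_i\ge\ell_i$ and $2^{i+1}b_{i+1}\ge\sqrt2\cdot2^ib_i$. Since $\sum_{i\ge0}2^{-i/2}<4$, Young's convolution inequality and geometric summation give

$$\|b\|_2\le4\|\ell\|_2,\qquad\sum_{i\ge j}\frac1{2^ib_i}\le\frac4{2^jb_j},\qquad\sum_{i\le j}2^ib_i\le4\cdot2^jb_j.\tag{24}$$

Starting from $(0,0)$, apply Lemma 3 with $(b,\lambda)=(b_i,2^i)$ for $i=i_0,\dots,i_1$, in this order. The resulting attainable pair $(L,\psi)$ has $L=\|b\|_2$.

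Let $t\ge2^j$, where $i_0\le j\le i_1$. At step $j$ we have $\chi(t)\ge a2^jb_j$. At every step, $1/\tilde\psi(t)=1/\chi(t)+1/M$, and $\chi$ dominates the previous $\psi$. Therefore

$$\frac1{\psi(t)}\le\frac1{a2^jb_j}+\sum_{i\ge j}\frac8{a^32^ib_i}\le\frac{33}{a^32^jb_j}.$$

By the last inequality in (24),

$$\psi(t_k)\ge\frac{a^3}{132}\sum_{i:\,2^i\le t_k}2^i\ell_i.$$

Summing over $k$ and using (23), we obtain $\frac{a^3}{132}\|\ell\|_2^2\le4\|\ell\|_2W$. Hence $\|\ell\|_2\le528a^{-3}W$.

Finally, let $(t_j^*)$ be the nonincreasing rearrangement of $(t_k)$. If $2^i\le t_j^*<2^{i+1}$, then $j\le N_i$. Thus

$$\sum_jj(t_j^*)^2\le\sum_i4^{i+1}N_i^2=4\|\ell\|_2^2.$$

Since $d_j^*\le t_j^*/\nu$, estimate (22) holds with $K=1056/(a^3\nu)$. $\square$

*Remark 6.* The left side of (22) is the quasi-norm of the Lorentz space $\ell^{1,2}$. The rearrangement cannot be omitted. If $g$ is the indicator function of $\{0\}$ and $\delta_k=1$, the residual at step $k+1$ equals $\|w_k\|$, which may be any summable nonnegative sequence.

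**Theorem 7.** *Assume (H1)–(H3), and let $(x_n)$ be generated by (2) from any $x_1\in H$. Then $(x_n)$ converges strongly to the unique fixed point $z$ of $P_Sf$, provided that*

*(i) $\|e_n\|\le\eta_n\|x_n-T_{r_n}x_n\|$ for all $n$;*

*(ii) $\eta_n\to0$ and $\sum_j(\eta_j^*)^2/j<\infty$.*

*Proof.* Define

$$\theta_m=\Big(\sum_{j=1}^\infty\frac1j\min\big\{\eta_j^*,\ \sup_{k\ge m}\eta_k\big\}^2\Big)^{1/2}.$$

By dominated convergence, $\theta_m\to0$. Let $m$ be large and $n\ge m$. The $j$th largest of $\eta_m,\dots,\eta_n$ is at most the minimum in this formula. The rearrangement inequality, the Cauchy–Schwarz inequality, and Theorem 5 applied to (17) therefore give

$$\sum_{k=m}^n\|e_k\|\le K\theta_m\Big(\|x_m-z\|+\sum_{k=m}^n\alpha_k\|f(x_k)-x_k\|+\sum_{k=m}^n\|e_k\|\Big).$$

Once $K\theta_m\le1/2$, the last sum can be absorbed on the left:

$$\sum_{k=m}^n\|e_k\|\le2K\theta_m\Big(\|x_m-z\|+\sum_{k=m}^n\alpha_k\|f(x_k)-x_k\|\Big).\tag{25}$$

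Divide the indices into consecutive blocks $I_i=\{m_i,\dots,m_{i+1}-1\}$ with $1\le\sum_{k\in I_i}\alpha_k\le2$. In the notation of Lemma 4, put $M_i=\max\{s_k:m_i\le k\le m_{i+1}\}$. For large $i$, inequalities (21) and (25) give

$$\sum_{k\in I_i}\|e_k\|\le2K\theta_{m_i}\big(5\sqrt{M_i}+2\|f(z)-z\|\big).$$

Hence there are nonnegative numbers $\omega_i\to0$ such that

$$\sum_{k\in I_i}\big(\varepsilon_k\alpha_k+2\|e_k\|\sqrt{s_k}\big)\le\omega_i(1+M_i).$$

Iterating (18) within $I_i$, we obtain

$$M_i\le s_{m_i}+\omega_i(1+M_i),\qquad s_{m_{i+1}}\le\exp(-\sigma)s_{m_i}+\omega_i(1+M_i).$$

When $\omega_i\le1/2$, these inequalities imply

$$M_i\le2s_{m_i}+2\omega_i,\qquad s_{m_{i+1}}\le(\exp(-\sigma)+2\omega_i)s_{m_i}+2\omega_i.$$

The second gives $s_{m_i}\to0$, and the first then gives $M_i\to0$. Thus $x_n\to z$. $\square$

**Corollary 8.** *Assume (H1), (H2), (3) and (5), and take $\alpha_n=0$ in (2). Then $\sum\|e_n\|<\infty$, and $(x_n)$ converges weakly to a point of $S$.*

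*Proof.* The derivation of (25) applies with any $z\in S$ and gives $\sum\|e_n\|<\infty$. Since $\|x_{n+1}-z\|\le\|x_n-z\|+\|e_n\|$ for large $n$, the sequence $\|x_n-z\|$ converges for each $z\in S$. By (22) the residuals are square summable, so $Gx_n\to0$ by (9). Every weak cluster point therefore lies in $S$, and Opial's lemma gives the conclusion. $\square$

We next show that (5) is the exact condition for nonincreasing tolerances.

**Theorem 9.** *Let $H$ be infinite dimensional, and let $(\eta_n)$ be nonnegative and nonincreasing with $\sum\eta_n^2/n=\infty$. There are data satisfying (H1)–(H3), and errors satisfying (3), for which $\|x_n\|\to\infty$. One can take $h$ quadratic, $g=0$, $f=0$, $r_n=\beta=1$, $\gamma_n=0$ and $(\alpha_n)$ nonincreasing. The conclusion also holds with $\alpha_n=0$ for all $n$.*

*Proof.* Let $(\phi_k)_{k\ge0}$ be orthonormal. Define a linear operator by $A\phi_k=2^{-k-2}\phi_k$, with $A=0$ on the orthogonal complement. Put $h(x)=\langle Ax,x\rangle/2$, so that $T_1=I-A$.

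Set $b_k=\min\{1,\eta_{2^{k+1}}\}$. The hypotheses give $b_k>0$ and $\sum b_k^2=\infty$. For $\tau\in(0,1/2]$, to be fixed below, define

$$p_k=\tau^2b_k^2,\qquad m_k=\prod_{j<k}(1-p_j),\qquad u_1=\sum_{k\ge0}\sqrt{m_kp_k}\,\phi_k,\qquad u_n=(I-A)^{n-1}u_1.$$

Since $m_k\to0$, we have $\sum_{j\ge k}m_jp_j=m_k$. Also, $m_j\le2^{k-j}m_k$ for $j<k$.

Let $2^k\le n<2^{k+1}$. For $j\ge k$, Bernoulli's inequality gives $(1-2^{-j-2})^{n-1}\ge1/2$. Hence

$$\|u_n\|\ge\tfrac12\sqrt{m_k},\qquad\|Au_n\|\ge2^{-k-3}\sqrt{m_kp_k}.\tag{26}$$

For $j<k$ we have $(1-2^{-j-2})^{2(n-1)}\le\exp(-2^{k-j-2})$. Therefore

$$\|u_n\|^2\le m_k\Big(1+\sum_{i\ge1}2^i\exp(-2^{i-2})\Big).$$

It follows that, for an absolute constant $c\in(0,1)$,

$$\|Au_n\|\ge c\tau2^{-k}b_k\|u_n\|.\tag{27}$$

Fix $\tau=c/8$, and put $\xi_n=c\tau2^{-k}b_k^2$ for $2^k\le n<2^{k+1}$. This sequence lies in $(0,1)$, is nonincreasing, tends to zero, and has infinite sum. Take $\alpha_n=\xi_n/2$, or $\alpha_n=0$ for the last assertion. With $x_1=u_1$ and $e_n=\xi_n(I-A)x_n$, algorithm (2) becomes

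$$x_{n+1}=(1-\alpha_n+\xi_n)(I-A)x_n.$$

Thus $x_n$ is a positive multiple of $u_n$. By (27),

$$\|e_n\|\le\xi_n\|x_n\|\le b_k\|Ax_n\|\le\eta_n\|x_n-T_1x_n\|,$$

so (3) holds. Finally, $1+\xi_n/2\ge\exp(\xi_n/4)$ and $1-p_j\ge\exp(-2p_j)$. By (26),

$$\|x_n\|\ge\frac12\exp\Big(\Big(\frac{c\tau}4-\tau^2\Big)\sum_{j<k}b_j^2\Big)=\frac12\exp\Big(\tau^2\sum_{j<k}b_j^2\Big)\longrightarrow\infty.\qquad\square$$

*Remark 10.* In infinite dimension, Theorems 7 and 9 show that a nonincreasing sequence $(\eta_n)$ guarantees convergence for all data satisfying (H1)–(H3) if and only if $\sum\eta_n^2/n<\infty$. For $\eta_n=(\log(n+1))^{-q}$, this means $q>1/2$.

Condition (5) also holds for every nonnegative sequence in any $\ell^p$ with $p<\infty$, because $\eta_j^*\le\|\eta\|_pj^{-1/p}$. For minimization problems, Theorem 7 therefore contains [5, Theorem 10], which treats $p=2$.

For regular sequences $(\alpha_n)$, no rate of decay is needed.

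**Theorem 11.** *Assume (H1)–(H3), and let $(x_n)$ satisfy (2) and (3). Then $(x_n)$ converges strongly to the fixed point $z$ of $P_Sf$, provided that*

*(i) $\sup_n(1/\alpha_{n+1}-1/\alpha_n)<\infty$;*

*(ii) $\eta_n\to0$.*

*If instead $\inf\eta_n>0$, then for every $(\alpha_n)$ as in (H3) the conclusion fails for some data in $\mathbb R^2$.*

*Proof.* We use the notation of Lemma 4. Let $\Lambda\ge0$ bound the supremum in (i). Fix $\theta>0$ with $\theta(\Lambda+1)\le a$ and $C\theta\le\sigma/4$, and put $V_n=s_n+\theta E_n/\alpha_{n-1}$. By (21),

$$2\|e_n\|\sqrt{s_n}\le\frac{a\theta}{4\alpha_n}t_n^2+\frac{4\eta_n^2}{a\theta\nu^2}\alpha_ns_n.$$

Add $\theta/\alpha_n$ times (19) to (18). For large $n$, this gives

$$V_{n+1}\le\Big(1-\frac{\sigma\alpha_n}2\Big)s_n+\Big(\frac\theta{\alpha_n}-a\Big)E_n+(C+1)\theta\alpha_n.$$

By (i) and the choice of $\theta$,

$$\Big(1-\frac{\sigma\alpha_n}2\Big)\frac\theta{\alpha_{n-1}}\ge\frac\theta{\alpha_n}-\theta(\Lambda+1)\ge\frac\theta{\alpha_n}-a.$$

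Hence $V_{n+1}\le(1-\sigma\alpha_n/2)V_n+(C+1)\theta\alpha_n$. Since $\sum\alpha_n=\infty$,

$$\limsup s_n\le\limsup V_n\le2(C+1)\theta/\sigma.$$

Letting $\theta\to0$ proves convergence.

For the last assertion, let $\eta=\inf\eta_n>0$. Take $h=0$, let $g$ be the indicator function of $\mathbb R\times\{0\}$, and put $f\equiv(0,1)$, $r_n=\beta=1$ and $\gamma_n=0$. Then $z=(0,0)$. Set $\alpha_0=0$, $x_1=0$ and $e_n=(\eta\alpha_{n-1},0)$.

The iterates have the form $x_n=(\zeta_n,\alpha_{n-1})$, so the residual equals $\alpha_{n-1}$ and (3) holds. The numbers $v_n=\zeta_n+\eta\alpha_{n-1}$ satisfy

$$v_{n+1}=(1-\alpha_n)v_n+\alpha_n\eta(1+\alpha_{n-1}).$$

Hence $v_n\to\eta$, and $x_n\to(\eta,0)\ne z$. $\square$

*Remark 12.* Condition (i) holds for $\alpha_n=(n+1)^{-p}$ with $0<p\le1$. For these parameters, [5, Theorem 15] requires $\eta_n=o(n^{-p/2})$, whereas Theorem 11 requires only $\eta_n\to0$.

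Neither Theorem 7 nor Theorem 11 extends to all maximal monotone $B$. Regard $L^2((0,1);\mathbb C)$ as a real Hilbert space, and take $A=0$ and $(Bu)(t)=\mathrm i\,t\,u(t)$. The functions $u_n=T_1^n\mathbf 1$ satisfy

$$\|u_n\|^2=\int_0^1\frac{dt}{(1+t^2)^n}\asymp n^{-1/2},\qquad\|u_n-T_1u_n\|^2=\int_0^1\frac{t^2\,dt}{(1+t^2)^{n+1}}\asymp n^{-3/2}.$$

Take $f=0$, $r_n=\beta=1$, $\gamma_n=0$, $\alpha_n=1/(n+1)$, $x_1=u_1$ and $e_n=cn^{-3/4}T_1x_n$. Then

$$x_n=u_n\prod_{k<n}\big(1-\alpha_k+ck^{-3/4}\big).$$

For small $c>0$, criterion (3) holds with $\eta_n=n^{-1/4}$, which satisfies (5). Nevertheless, $\|x_n\|\to\infty$.
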